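# HOW MANY QUERIES CAN EXPOSE DISTILLATION ON HIDDEN RESPONSES? BOUNDS IN A PREFIX-LOCAL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy distillation trains a student on responses that a contamination auditor never sees. Detectors such as PD-Div and PD-Div-Gain compensate by scoring fresh rollouts. We study how far this design can be improved in a prefix-local model: training acts directly only on prefixes of the sampled responses, other branches carry conditionally independent noise, and the output laws are known.

First, consider one response from a stationary teacher of entropy $H$, with Gaussian logit noise and per-prefix signal $D>H$. Every detector based on independent rollouts needs $\alpha^{-H/(D-H)+o(1)}$ of them for constant power at false-positive rate $\alpha\to0$. Adaptive auditing needs only polylogarithmically many queries. We determine their exact order, apart from a logarithmic gap at one value of $D$.

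Our main result covers every prefix-local model with at most $r$ responses, online or offline. Posterior sampling finds, in at most $2rB$ expected queries, every trained prefix found by any given auditor of expected cost $B$. With $n$ queries, it comes within $2rB/n$ of that auditor's power at the same false-positive rate. No rule that learns the model only where it queries can improve the factor $2r$ or the order of this loss.

## 1 INTRODUCTION

A benchmark score is hard to interpret if the benchmark's prompts were used in post-training. Anonymous (2026) showed that confidence-based detectors can miss such use under policy distillation. They proposed two teacher–student KL scores, PD-Div and PD-Div-Gain, and identified their limited classification ability as a remaining problem.

Their theory and their detectors examine different text. Their KL separation theorem scores the training documents. Their detectors score four new completions, because an auditor holds the prompt but lacks the response used in training. A new completion typically leaves that response within a few uncertain tokens. Soft labels also give no hint of which way the response went, since the target at a prefix does not depend on the token sampled next.

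The auditor thus resembles an examiner who suspects that a student has rehearsed one of many possible solutions. The examiner can ask for complete solutions repeatedly, or can follow up on the partial solutions that seem most rehearsed.

We compare these strategies in a model that extends the independent-logit analysis of Anonymous (2026) with hidden responses and background noise. In its stationary Gaussian case, Theorems 1 and 2 show that adaptive search can replace a polynomial cost in $1/\alpha$ by a polylogarithmic one, and they bound every further improvement. Theorem 3 needs neither stationarity nor Gaussian noise: one search rule competes with every auditor on every prefix-local instance. Theorem 4 shows that its overhead is optimal among rules that do not know the unexplored part of the model.

## 2 RELATED WORK

**Auditing distilled models.** Lu et al. (2026) and Yang et al. (2026) develop membership audits for on-policy distillation. Guo et al. (2026) emphasize the hidden response in hard-label distillation and give a first-order analysis of scoring fresh teacher responses. In one experiment, their audit reaches AUROC 0.742, while an oracle holding the training responses reaches 0.894. We optimize over all adaptive choices of which text to score.

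**Hidden paths in trees.** Arias-Castro et al. (2008) and Berger & Peres (2013) locate the signal-versus-entropy threshold for detecting a planted path when the whole tree is observed. The threshold $D=H$ below comes from that line of work. Our question is how much of the tree must be observed. Pemantle (2009) and Boczkowski et al. (2016) study other search objectives, namely high-value paths and a target marked by noisy advice.

**Decoding and scheduling.** The upper bounds in Theorem 2 adapt the analysis of stack decoding (Jelinek, 1969). The exponent $1/\kappa$ below corresponds to the Pareto exponent of sequential decoding (Jacobs & Berlekamp, 1967; Arikan, 1996). Our lower bounds apply to arbitrary tests, which need not decode anything.

Posterior sampling goes back to Thompson (1933). Our factor two parallels the guarantee for round-robin scheduling, and Theorem 4(a) adapts the corresponding lower bound (Motwani et al., 1994). To our knowledge, Theorem 3 is the first constant-factor comparison, for fixed $r$, with every adaptive test on every instance of planted-path detection.

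## 3 PRELIMINARIES

**Prefix-local models.** Fix a prompt. Its response prefixes form a rooted tree in which each prefix has finitely many children. Write $z'\prec z$ for a proper prefix. The *output* $Y_z$ is everything observed at $z$, such as the teacher's and students' next-token distributions.

Under the non-member law $\mathbb P_0$,

$$Y_z=g_z\big((Y_{z'})_{z'\prec z},\,\xi_z\big),\tag{1}$$

where the maps $g_z$ are fixed and the seeds $\xi_z$ are independent.

Under the member law $\mathbb P_1$, training produces a set $R$ of *trained prefixes* and their outputs. The set $R$ is a union of at most $r$ paths from the root. The pair $(R,(Y_z)_{z\in R})$ may have any law, independent of the seeds. Outputs outside $R$ follow (1).

The loss is therefore arbitrary, and later responses may depend on earlier updates. The offline and three-epoch online protocols of Anonymous (2026) use $r=1$ and $r=3$ responses per prompt.

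**Auditors.** An auditor knows both laws, queries outputs adaptively, and decides whether to flag the prompt. It may randomize. A prefix can be queried only after its parent, since evaluating an autoregressive model on a prefix also evaluates the shorter ones.

An auditor has *level* $\alpha$ if $\mathbb P_0(\text{flag})\le\alpha$. Its *power* is $\mathbb P_1(\text{flag})$. It has *budget* $B$ if it never makes more than $B$ queries. Its *expected cost* is its mean number of queries under $\mathbb P_1$.

**The stationary model.** In this special case, the teacher has the same strictly positive distribution $q$ on $V\ge2$ tokens at every prefix. One infinite response is drawn from it, with prefixes $z_0,z_1,\dots$.

The student's centered logits start at $u_0$ everywhere. On trained prefixes, soft-label training moves them to a fixed $u_1\ne u_0$. For example, it may run the forward-KL flow $\dot u=q-\operatorname{softmax}(u)$ for a fixed time. The rest of the corpus adds independent isotropic Gaussian noise of variance $\sigma^2$ to each centered logit vector. The result is $Y_z$. Put

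$$D=\frac{\|u_1-u_0\|_2^2}{2\sigma^2},\qquad H=-\sum_vq_v\log q_v,\qquad H_t=\frac{\log\sum_vq_v^t}{1-t}.$$

Let $\ell_z$ be the trained-to-untrained likelihood ratio of $Y_z$. Then $\log\ell_z$ is $N(D,2D)$ on trained prefixes and $N(-D,2D)$ elsewhere. With $q(z)$ the teacher's probability of $z$, define

$$w_z=q(z)\prod_{z'\prec z}\ell_{z'},\qquad W_z=w_z\ell_z.\tag{2}$$

Asymptotic statements fix $q$, $D$ and a target power $\beta\in(0,1)$, and let $A=\log(1/\alpha)\to\infty$. Constants may depend on the fixed quantities.

## 4 WHY INDEPENDENT ROLLOUTS CAN MISS THE EVIDENCE

In the stationary model, an auditor given the training response needs only $O(A)$ queries for any $D>0$, by a test of Gaussian means. Section 4.1 gives the cost of replacing that response with fresh rollouts. Section 4.2 gives the cost of the best adaptive search.

### 4.1 The Cost of Resampling

A *$K$-rollout auditor* generates $K$ finite responses of any length and applies any test to the outputs along them. Each token may depend on random bits and on earlier outputs of its own rollout, but not on outputs of other rollouts. This includes thresholding PD-Div or PD-Div-Gain, with any sampling temperature.

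**Theorem 1 (Rollout complexity).** *In the stationary model with $D>H$, the least $K$ for which a $K$-rollout auditor has level $\alpha$ and power at least $\beta$ is*

$$K^*(\alpha)=\alpha^{-H/(D-H)+o(1)}.$$

The proof is in Appendix A.2. A test needs about $A/(D-H)$ consecutive trained prefixes, and a rollout must guess all of them at once. A better score or a longer completion cannot remove this cost.

### 4.2 The Cost of Searching

Let $B^*(\alpha)$ be the least budget of any auditor with level $\alpha$ and power at least $\beta$. The Rényi entropy $H_t$ is continuous and nonincreasing in $t$. Hence, when $D>H$, there is a unique $s\in(0,1)$ with $H_s=sD$. Put $\kappa=s/(1-s)$. Then $\kappa<1$ exactly when $D>2H_{1/2}$.

**Theorem 2 (Adaptive query complexity).** *In the stationary model, the optimal budget is as follows.*

| Signal | $B^*(\alpha)$, with $A=\log(1/\alpha)$ |
|---|---|
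| $D>2H_{1/2}$ | $\Theta(A)$ |
| $D=2H_{1/2}$ | $\Omega(A)$ and $O(A\log A)$ |
| $H<D<2H_{1/2}$ | $\Theta(A^\kappa)$ |
| $D=H$ | $\alpha^{-1/\log(1/\beta)+o(1)}$ |
| $D<H$ | infinite for all sufficiently small $\alpha$ |

The proof is in Appendix A.3. Along the training response, $\log W_z$ is a random walk with drift $D-H$. Crossing a stretch on which it falls by $b$ requires exponentially many queries in $b$. In the third and fourth rows, the worst such stretch determines the cost.

For a uniform teacher, $\kappa=H/(D-H)$. In the third row, adaptivity then replaces $(1/\alpha)^{\kappa+o(1)}$ rollouts by $\Theta(\log^\kappa(1/\alpha))$ queries.

Infinite responses are only a convenience. The upper bounds use depth $O(A)$ when $D>H$ and $O(A^3)$ when $D=H$. Stationarity is a real restriction, which we remove next.

## 5 A POSTERIOR-SAMPLING AUDIT AND ITS LIMITS

In general, entropy and signal vary across prefixes. An auditor may exploit knowledge of where informative prefixes lie, even far beyond those it has queried. We bound the value of all such planning.

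### 5.1 One Search Rule for Every Instance

For a queried set $E$, its *frontier* $\partial E$ consists of the unqueried prefixes that may be queried next. The trained frontier $F=R\cap\partial E$ has at most $r$ elements. *Posterior sampling* repeats the following round.

1. Draw $F'$ from the conditional law of $F$ under $\mathbb P_1$, given the observations so far and $F\ne\emptyset$.
2. Query every prefix in $F'$.

It stops if $F\ne\emptyset$ has conditional probability zero.

The rule is explicit for one response and independent outputs. In the stationary model, Bayes' rule says to query a frontier prefix with probability proportional to $w_z$. The same formula holds when the teacher and the two output laws vary with the prefix.

**Theorem 3 (Posterior sampling competes with every auditor).** *Consider any prefix-local model with at most $r$ responses and any auditor $\mathcal A$ of expected cost at most $B$. Run $\mathcal A$ and posterior sampling on the same outputs, with independent random bits. Let $N$ be the number of queries posterior sampling takes to query every trained prefix that $\mathcal A$ queries. Then*

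$$\mathbb E_1N\le2rB.\tag{3}$$

*Moreover, if $\mathcal A$ has level $\alpha$, the level-$\alpha$ likelihood-ratio test on the first $n$ posterior-sampling queries has power at least*

$$\operatorname{power}(\mathcal A)-\frac{2rB}{n}.\tag{4}$$

The proof is in Appendix A.4. Neither the search nor the final test depends on $\mathcal A$. The overhead is independent of vocabulary size, response length, signal strength and false-positive rate. Read as a lower bound, (4) limits every other detector: none of expected cost $B$ gains more than $\delta$ in power over posterior sampling with $\lceil2rB/\delta\rceil$ queries.

The proof fills in the unqueried outputs as if they were untrained. On that completed tree, $\mathcal A$ is as likely to reach the sampled frontier first as the true one. If it reaches the sampled frontier no later than the true one, it also makes that query on the real tree. Each of its real queries can be charged only once.

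**Corollary 1.** *In the stationary model, posterior sampling attains all upper bounds in Theorem 2 by flagging when a queried prefix has $W_z\ge1/\alpha$.*

### 5.2 The Overhead Cannot Be Reduced

Call a rule *local* if it uses only:

- its own history and random bits;
- the queried prefixes, their children and their outputs;
- the laws of those outputs, jointly with the trained frontier under $\mathbb P_1$.

Posterior sampling is local. An unrestricted auditor also knows the model at all unqueried prefixes.

**Theorem 4 (Optimality among local rules).** *Fix $r\ge1$.*

*(a) For every local search rule and $\varepsilon>0$, some finite prefix-local model with $r$ responses has an auditor, of expected cost $B$, for which the rule's catch-up time $N$ satisfies $\mathbb E_1N\ge(2r-\varepsilon)B$.*

*(b) Let $B\ge2$ and $n\ge rB$ be integers. For every local auditor of budget $n$, some such model has an auditor of budget $B$ and level zero whose power exceeds the local auditor's true-positive rate minus false-positive rate by at least $rB/(10n)$.*

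The proof is in Appendix A.5.

These guarantees count queries. For $r>1$, sampling the posterior may be computationally expensive. They also require known output laws, and (1) excludes general transfer between branches through shared parameters. We make no empirical claim about transformer students.

## 6 CONCLUSION

When the training response is hidden, the choice of prefixes can matter more than the score applied to them. In the stationary model with $D>H$, every independent-rollout detector has polynomial cost in $1/\alpha$, while adaptive search has polylogarithmic cost. Across all prefix-local models, posterior sampling catches up with any auditor within a factor $2r$, which is optimal among local rules. Extending this comparison to estimated output laws and shared parameters remains open.

## A COMPLETE PROOFS

Appendices A.1–A.3 concern the stationary model. Appendices A.4 and A.5 treat general prefix-local models.

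### A.1 Evidence and search along the response

Put $X_j=\log W_{z_j}$. Under $\mathbb P_1$, this is a random walk whose steps have mean $D-H$ and positive finite variance. Define

$$m(t)=\sum_vq_v^t\,\mathbb E_0\ell^t=e^{Dt(t-1)}\sum_vq_v^t.$$

Changing measure in one output gives

$$\mathbb E_1e^{-\lambda(X_1-X_0)}=m(1-\lambda).\tag{5}$$

If $D>H$, then $m(s)=m(1)=1$, and strict convexity gives $m'(s)<0$.

Under $\mathbb P_0$, the sums $\sum_{|z|=j}W_z$ form a nonnegative martingale of mean one. The maximal inequality yields

$$\mathbb P_0(W_z\ge1/\alpha\text{ for some }z)\le\alpha.\tag{6}$$

Flagging on $W_z\ge1/\alpha$ therefore has level $\alpha$ under any search rule.

**Lemma 1.** *For every bounded stopping time $\nu$ of $(X_j)$, every $t>0$, and every level-$\alpha$ auditor,*

$$\operatorname{power}\le\mathbb P_1(z_\nu\text{ is queried})+\mathbb P_1\Big(\sum_{j\le\nu}e^{X_j}\ge t\Big)+2\sqrt{\alpha t}.$$

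*Proof.* We use the standard spine decomposition (Lyons, 1997). Let $\mathbb P'$ leave the prefixes strictly below $z_\nu$ untrained. Coupled runs under $\mathbb P_1$ and $\mathbb P'$ agree unless $z_\nu$ is queried. It remains to bound $\mathbb P'(\text{flag})$.

Call $z$ *stopped* if the rule $\nu$, applied to $\log W$ along the path to $z$, stops at $z$. Summing over possible values of $z_\nu$ shows that the outputs under $\mathbb P'$ have density

$$Z=\sum_{z\text{ stopped}}W_z$$

with respect to $\mathbb P_0$.

Condition on $z_0,\dots,z_\nu$ and their outputs. Let $z$ be an untrained child of $z_j$, where $j<\nu$. The same change of measure within its subtree shows that the subtree's expected contribution to $Z$ is $w_z$. These weights sum to at most $W_{z_j}$ over the untrained children of $z_j$. Hence the conditional mean of $Z$ is at most $U=\sum_{j\le\nu}e^{X_j}$.

For $u>0$, Markov's inequality now gives

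$$\mathbb P'(\text{flag})\le\alpha u+\mathbb P'(Z>u)\le\alpha u+\mathbb P_1(U\ge t)+t/u.$$

Take $u=\sqrt{t/\alpha}$. ∎

Suppose $D>H$, and fix $\varepsilon\in(0,1)$. Apply Lemma 1 with

$$\nu=n_-:=\Big\lfloor\frac{(1-\varepsilon)A}{D-H}\Big\rfloor,\qquad t=e^{(1-\varepsilon/2)A}.$$

The strong law gives $\max_{j\le n}X_j/n\to D-H$, so the last two terms in the lemma vanish. Every auditor with level $\alpha$ and power at least $\beta$ therefore satisfies

$$\mathbb P_1(z_{n_-}\text{ is queried})\ge\beta-o(1).\tag{7}$$

**Lemma 2.** *For every auditor of budget $B$, integer $n\ge1$, and $b>0$,*

$$\mathbb P_1\big(\exists\,j<n,\ k>j:\ z_k\text{ is queried and }X_j-X_k\ge b\big)\le nBe^{-b}.$$

*Proof.* Fix $j$ and condition on $z_j=x$. Let $\mathbb P^x$ train exactly the path to $x$, including $x$. For $z\succ x$, let $C_z$ be the event that $z$ is queried and $W_z/W_x\le e^{-b}$. This event does not depend on outputs strictly below $z$. Consequently,

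$$\mathbb P_1(z\in R,\ C_z\mid z_j=x)=\mathbb E^x\Big[\frac{W_z}{W_x}\mathbf 1_{C_z}\Big]\le e^{-b}\,\mathbb P^x(z\text{ is queried}).$$

Summing over $z$ gives at most $Be^{-b}$. Average over $x$ and sum over $j<n$. ∎

*Best-first search to depth $n$* first queries the root. It then repeatedly selects the queried, unexpanded prefix of length less than $n$ with largest $W_z$, and *expands* it by querying all its children. Define

$$G_n(x)=\sum_{1\le|z|\le n}\mathbb P_0\big(W_z/W_{\rm root}\ge1/x\big),\qquad\Gamma_{j,k}=\max_{j\le i\le k}e^{X_j-X_i}.$$

**Lemma 3.** *Given the response and its outputs, the expected number of best-first queries needed to reach $z_k$, for $k\le n$, is at most*

$$1+Vk+V\sum_{j<k}G_n(\Gamma_{j,k}).$$

*For $x\ge1$, we have $G_n(x)\le nx$. If $D>H$, we also have $G_n(x)\le Cx^s$, uniformly in $n$.*

*Proof.* At each selection before $z_k$ is queried, some trained $z_i$ with $i<k$ is available for expansion. Consider an untrained $z$ whose last trained ancestor is $z_j$. It can be selected only if $i>j$ and

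$$W_z\ge W_{z_i}\ge W_{z_j}/\Gamma_{j,k}.$$

The ratio $W_z/W_{z_j}$ involves only untrained outputs. The conditional expected number of such $z$ is thus at most $G_n(\Gamma_{j,k})$. Each expansion costs $V$ queries, which proves the first claim.

At each depth, the ratios $W_z/W_{\rm root}$ have total expectation one. Markov's inequality gives $G_n(x)\le nx$.

For $D>H$, define a random walk $\widetilde X$, started at zero, by the step law

$$\mathbb Ef(\widetilde X_1)=\sum_v\mathbb E_0\big[(q_v\ell)^sf(\log(q_v\ell))\big].$$

This is a probability law because $m(s)=1$, and its mean is $m'(s)<0$. Changing measure at each step gives

$$G_n(x)=\sum_{i=1}^n\mathbb E\big[e^{-s\widetilde X_i};\ \widetilde X_i\ge-\log x\big].$$

The walk is transient. By the strong Markov property, its expected number of visits to any unit interval is at most a constant $C_0$. Splitting $[-\log x,\infty)$ into unit intervals gives $G_n(x)\le C_0x^s\sum_{h\ge0}e^{-sh}$. ∎

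### A.2 Rollout complexity

We prove Theorem 1.

**Step 1: bound the reach of one rollout.** Let $n=n_-$. For $|z|=n$, let $c_z$ be the probability that a given rollout passes through $z$, conditional on the training response doing so.

Whether the rollout reaches $z$ depends only on random bits and outputs on the path to $z$. Thus $c_z$ also equals its probability of reaching $z$ when *every* prefix has the trained law. In particular, $\sum_zc_z\le1$. Therefore

$$\mathbb P_1\big(\text{the rollout reaches }z_n,\ q(z_n)\le e^{-n(H-\varepsilon)}\big)\le e^{-n(H-\varepsilon)}.$$

The condition on $q(z_n)$ holds with probability tending to one. Equation (7) and a union bound give $K\ge(\beta-o(1))e^{n(H-\varepsilon)}$.

**Step 2: match the exponent.** Now take $n=\lceil(1+\varepsilon)A/(D-H)\rceil$. With probability tending to one, $X_n\ge A$ and $q(z_n)\ge e^{-n(H+\varepsilon)}$. Among $\lceil e^{n(H+2\varepsilon)}\rceil$ teacher rollouts, one then reaches $z_n$ with probability tending to one. Flag as in (6). Letting $\varepsilon\downarrow0$ in both steps proves the theorem. ∎

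### A.3 Adaptive query complexity

We prove Theorem 2. In Steps 1–3, assume $D>H$ and put $\lambda=1-s$.

**Step 1: prove the upper bounds.** Fix $\delta\in(0,1)$ and let $n=\lceil2A/(D-H)\rceil$. Then $X_n\ge A$ with probability tending to one.

By (5), $e^{\lambda(X_j-X_i)}$ is a mean-one martingale in $i\ge j$. Its maximal inequality gives

$$\mathbb P_1(\Gamma_{j,n}^s\ge t)\le t^{-1/\kappa}.$$

Put $M=(n/\delta)^\kappa$. With probability at least $1-\delta$, we have $\Gamma_{j,n}^s\le M$ for all $j<n$. Moreover,

$$\sum_{j<n}\mathbb E_1\min(\Gamma_{j,n}^s,M)\le n\Big(1+\int_1^Mt^{-1/\kappa}dt\Big)=\begin{cases}O(n),&\kappa<1,\\O(n\log n),&\kappa=1,\\O(n^\kappa),&\kappa>1.\end{cases}$$

By Lemma 3 and Markov's inequality, a budget of this order reaches $z_n$ with probability at least $1-2\delta$. Choose $2\delta<1-\beta$ and flag as in (6).

**Step 2: find a large fall in the walk.** We need a classical type of extreme-value estimate (Iglehart, 1972), which we prove directly. Put

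$$M_k=\max_{j\le k}e^{\lambda(X_j-X_k)},\qquad\zeta_k=e^{-\lambda(X_k-X_{k-1})}.$$

Then $M_0=1$ and $M_k=\max(1,M_{k-1}\zeta_k)$. The $\zeta_k$ are independent and identically distributed with mean one. Their law is a finite mixture of nondegenerate lognormals, so the Gaussian tail estimate gives

$$\mathbb E[\zeta;\zeta\ge u]\le C_1u\,\mathbb P(\zeta\ge u)\qquad(u\ge1).$$

For $x>1$, let $\nu$ be the first $k$ with $M_k\ge x$, capped at $n$. Applying the last bound at the crossing step gives $\mathbb E_1M_\nu\le(1+C_1)x$.

On the other hand, with $c_1=\mathbb E(1-\zeta)_+>0$,

$$\mathbb E_1[M_k-M_{k-1}\mid\text{past}]=\mathbb E_1[(1-M_{k-1}\zeta_k)_+\mid\text{past}]\ge c_1\mathbf 1\{M_{k-1}=1\}.$$

Optional stopping yields

$$\mathbb E_1\#\{k<\nu:M_k=1\}\le(1+C_1)x/c_1.$$

The times with $M_k=1$ are the record times of $X$. Since $X$ has positive drift, they form a renewal process with finite mean spacing. For some $c_2>0$, at least $c_2n$ of them precede $n$ with probability tending to one. Markov's inequality gives

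$$\mathbb P_1\Big(\max_{k\le n}M_k<x\Big)\le\frac{(1+C_1)x}{c_1c_2n}+o(1).\tag{8}$$

**Step 3: prove the lower bounds.** Take $n=n_-$ with $\varepsilon=1/2$. Equation (7) immediately gives $B\ge n$ for small $\alpha$.

Choose $x=c_3n$, with $c_3>0$ small enough that the fraction in (8) is at most $\beta/2$. With probability at least $\beta/2-o(1)$, the auditor queries $z_n$ and the walk falls by at least $\lambda^{-1}\log x$ by time $n$. Lemma 2 implies

$$\beta/2-o(1)\le nB(c_3n)^{-1/\lambda}.$$

Since $1/\lambda-1=\kappa$, we obtain $B=\Omega(A^\kappa)$. This proves the first three rows.

**Step 4: treat $D=H$.** Let $\nu_b$ be the first time that $X$ lies at least $b$ below its running maximum, and put $n=\lceil A^3\rceil$.

For driftless Brownian motion started at zero, the running maximum at the first fall of size $c$ is exponential with mean $c$ (Taylor, 1975). Donsker's theorem therefore gives, for fixed $a,c>0$,

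$$\mathbb P_1(\nu_{cA}\le n)\to1,\qquad\mathbb P_1\Big(\max_{j\le\nu_{cA}}X_j\ge aA\Big)\to e^{-a/c}.\tag{9}$$

Suppose a budget $B\le e^{cA}$ achieves power $\beta$ along a sequence $\alpha\to0$. Set $\nu=\min(\nu_{(c+\varepsilon)A},n)$. By Lemma 2 and (9), the probability of querying $z_\nu$ is at most $ne^{-\varepsilon A}+o(1)$, which tends to zero.

Lemma 1 with $t=(n+1)e^{(1-\varepsilon)A}$ now gives $\beta\le e^{-(1-\varepsilon)/(c+\varepsilon)}$. Letting $\varepsilon\downarrow0$ yields $c\ge1/\log(1/\beta)$.

Conversely, fix $c>1/\log(1/\beta)$. With probability tending to $e^{-1/c}>\beta$, the walk reaches $A$ at some time $k\le n$ before $\nu_{cA}$. On this event, every $\Gamma_{j,k}$ is at most $e^{cA}$. Lemma 3 bounds the conditional expected cost by $O(n^2e^{cA})$. A budget of $\lceil A^7e^{cA}\rceil$ suffices by Markov's inequality and (6).

**Step 5: treat $D<H$.** Here $\sum_je^{X_j}<\infty$ almost surely. For any finite budget, choose a deterministic $\nu$ exceeding it. Lemma 1 with $t=\alpha^{-1/2}$ shows that power tends to zero, uniformly over budgets. ∎

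### A.4 Competing with an arbitrary auditor

We prove Theorem 3, working under $\mathbb P_1$ unless stated otherwise. Let $Q$ be the set queried by $\mathcal A$.

Before round $t$, let $E_t$ be the set queried by posterior sampling and $\mathcal F_t$ its history. Let $F_t=R\cap\partial E_t$, and let $F'_t$ be the sampled set. After stopping, put $F'_t=\emptyset$. Say that the search is *behind* if $Q\cap R\not\subseteq E_t$.

**Step 1: complete the tree with untrained outputs.** Define $\widetilde Y$ to equal $Y$ on $E_t$. Elsewhere, generate it recursively by (1), using the original seeds $\xi_z$.

For each fixed $E$, the event $E_t=E$ is determined by the training pair, the seeds in $E$, and the search's random bits. On that event, so are $\mathcal F_t$, $F_t$ and $F'_t$. The seeds outside $E$ and the random bits $\omega$ of $\mathcal A$ are independent of these variables.

Thus, given $\mathcal F_t$, the pair $(\widetilde Y,\omega)$ is independent of $(F_t,F'_t)$. By the sampling rule,

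$$F_t\text{ and }F'_t\text{ are i.i.d. given }\mathcal F_t,\ \widetilde Y,\ \omega,\text{ and }F_t\ne\emptyset.\tag{10}$$

**Step 2: compare the two runs of the auditor.** Run $\mathcal A$ on $\widetilde Y$ with bits $\omega$. For a set $C$, let $\tau(C)$ be the first step at which this run queries an element of $C$. Put $\tau(C)=\infty$ if there is none.

Because $R$ is closed under taking prefixes, $Y$ and $\widetilde Y$ can differ only at elements of $F_t$ and their descendants. Parents must be queried first. The two runs of $\mathcal A$ therefore agree up to and including the choice of their first query in $F_t$.

Every trained prefix outside $E_t$ equals or descends from an element of $F_t$. We obtain

$$\text{the search is behind}\iff\tau(F_t)<\infty,\tag{11}$$

$$\tau(F'_t)\le\tau(F_t)\ \text{ and }\ \tau(F'_t)<\infty\quad\Longrightarrow\quad F'_t\cap Q\ne\emptyset.\tag{12}$$

**Step 3: exchange the true and sampled frontiers.** The function $\tau$ is fixed under the conditioning in (10). Equations (10)–(12) give

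$$\begin{aligned}\mathbb P_1(\text{behind at round }t)&\le\mathbb P_1\big(F_t\ne\emptyset,\ \min\{\tau(F_t),\tau(F'_t)\}<\infty\big)\\&\le2\,\mathbb P_1\big(F_t\ne\emptyset,\ \tau(F'_t)\le\tau(F_t),\ \tau(F'_t)<\infty\big)\\&\le2\,\mathbb P_1(F'_t\cap Q\ne\emptyset).\end{aligned}$$

The sets $F'_t$ are disjoint, so at most $|Q|$ of them meet $Q$. Summing over $t$, the expected number of rounds spent behind is at most $2\mathbb E_1|Q|\le2B$. Each round costs at most $r$ queries. This proves (3).

**Step 4: transfer the test.** After $n$ queries, or earlier stopping, complete the tree by (1) with fresh seeds. Simulate $\mathcal A$ on it, and flag if the simulation flags. This uses no further queries.

Under $\mathbb P_0$, the completed tree has law $\mathbb P_0$, so the test has level $\alpha$. Under $\mathbb P_1$, the independence argument of Step 1 lets us use the original unqueried seeds in place of fresh ones. If $N\le n$, the real run of $\mathcal A$ never queries the remaining trained frontier, so the simulation agrees with it.

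The loss in power is therefore at most $\mathbb P_1(N>n)\le2rB/n$. By the Neyman–Pearson lemma, the likelihood-ratio test on the same observations does at least as well. This proves (4). ∎

**Proof of Corollary 1.** Each upper bound in Appendix A.3 finds a *trained* prefix with $W_z\ge1/\alpha$, with probability at least some fixed $\beta'>\beta$ for small $\alpha$. If its budget is $B$, then (3) shows that $\lceil2B/(\beta'-\beta)\rceil$ posterior-sampling queries find such a prefix with probability at least $\beta$. Equation (6) controls the level. ∎

### A.5 Lower bounds for local rules

We prove Theorem 4. In both constructions, the root begins $kr$ nonbranching chains, divided into $k$ groups of $r$. Under membership, the chains of one uniformly random group are trained.

**Step 1: construct the instance for (a).** Trained leaves output 1, and all other outputs are 0. Draw the chain lengths independently from the geometric law on $\{1,2,\dots\}$ with parameter $\eta$. Let $L_i$ be the shortest length in group $i$.

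An auditor knowing the lengths reads one shortest chain per group, in increasing order of length, until it sees a 1. Its expected cost is

$$B=1+\frac1k\Big(\sum_iL_i+\sum_{i<j}\min(L_i,L_j)\Big).$$

The minimum of $h$ chain lengths has mean $1/(1-(1-\eta)^h)$. Averaging over lengths, as $\eta\to0$,

$$\mathbb EB=(1+o(1))\frac{k+3}{4r\eta}.$$

**Step 2: bound a local rule.** To catch up, the rule must query a trained leaf. Until it does, its run agrees with the run in which every output is zero. That run is independent of the trained group. We may assume that it reaches a leaf in every group, since otherwise the averaged catch-up time is infinite.

By locality and memorylessness, each non-root query in this run is a leaf with conditional probability $\eta$. Reaching leaves in $j$ distinct groups thus takes at least $j/\eta$ queries in expectation. The trained group's rank in this order is uniform, so

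$$\mathbb EN\ge\frac{k+1}{2\eta}.$$

Hence $\mathbb EN/\mathbb EB\ge2r(k+1)/(k+3)-o(1)$. For large $k$ and small $\eta$, this exceeds $2r-\varepsilon$. Some fixed choice of lengths then satisfies (a).

**Step 3: prove (b).** Give every chain length $B-1$, and take

$$k=\Big\lceil\frac{2n}{r(B-1)}\Big\rceil\le\frac{5n}{rB}.$$

Designate one informative leaf, which outputs 1 when trained. All other outputs are 0. An auditor knowing this leaf reaches it in $B$ queries and has level zero and power $1/k$.

A local auditor's view depends on neither the designation nor the trained group until it queries that leaf. In the run with no informative leaf, it queries at most $n/(B-1)$ leaves. Some designation is therefore queried with probability at most

$$\frac{n}{(B-1)kr}\le\frac12.$$

This event is independent of the trained group. The member and non-member runs differ only if the leaf is both queried and trained, which has probability at most $1/(2k)$. The local auditor's true-positive rate minus false-positive rate is thus at most $1/(2k)$. The gap is at least $1/(2k)\ge rB/(10n)$. ∎
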